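\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Width and Closed Subsets of the Meta-rotation Poset for Student-Project Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Width and Closed Subsets of the Meta-rotation Poset}
\institute{}
\maketitle

\begin{abstract}
In the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), students rank projects, lecturers rank students, and both projects and lecturers have capacities. Ayegba and Olaosebikan proved that the stable matchings of an instance correspond bijectively to the closed subsets of its meta-rotation poset. Their theorem does not say which posets occur, or how many closed subsets they can have.

We sharpen it in both respects. The meta-rotation posets of instances with $q\ge2$ projects are precisely the finite posets of width at most $h=\lfloor q/2\rfloor$. Now consider the instances with at most $n$ students and with $q$ projects of capacities at most $c_1\ge\dots\ge c_q$. For $q\le n$, we show that the maximum number of stable matchings lies between $\Phi$ and $450^q\Phi$, where $\Phi=\prod_{i=1}^h\min\{c_{2i},n/q\}$; if capacities are unrestricted, it lies between $(n/q)^h$ and $(36n/q)^h$. For $q\ge n$, it equals the maximum for Stable Marriage with $n$ men and $n$ women. The same results hold for the Hospital--Residents problem.
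\end{abstract}

\section{Introduction}
An instance of the Stable Marriage problem (\textsc{sm}) or the Hospital--Residents problem (\textsc{hr}) always has a stable matching~\cite{GS}, and it may have exponentially many. Much of the theory of these problems concerns the structure of this set of solutions~\cite{GI,Knuth}. The Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}) adds a second level of capacities to \textsc{hr}. Students apply to projects of limited size, and each lecturer also limits the total number of students on her projects.

Abraham et al.~\cite{AIM} proved that every \textsc{spa-s} instance has stable matchings $M_S$ and $M_L$ that are, respectively, best and worst for all students at once. The stable matchings form a distributive lattice~\cite{AOM}, which Ayegba and Olaosebikan described by means of cyclic exchanges called \emph{meta-rotations}. We state their result together with the construction of the bijection; the terms are defined in Section~\ref{sec:prelim}.

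\begin{theorem}[\cite{AO}]\label{thm:AO}
The meta-rotations of a \textsc{spa-s} instance form a poset $\Pi$, and there is a bijection $D\mapsto M_D$ from the closed subsets of $\Pi$ to the stable matchings, with $M_\emptyset=M_S$ and $M_\Pi=M_L$. The meta-rotations exposed in $M_D$ are the minimal elements $\rho$ of $\Pi\setminus D$, and eliminating such a $\rho$ gives $M_{D\cup\{\rho\}}$.
\end{theorem}

Representations of this kind originate with Irving and Leather~\cite{IL} for \textsc{sm}. They were later obtained for many-to-many markets~\cite{BAM} and for markets with substitutable, cardinally monotone choice functions~\cite{FZ,Kar24}. Every finite poset occurs already in \textsc{sm}~\cite{IL}. The existence of a poset therefore puts no limit on the number of stable matchings until its shape is related to the parameters of the instance.

For \textsc{sm}, this leads to Knuth's problem~\cite{Knuth} of determining the maximum number $f(n)$ of stable matchings with $n$ men and $n$ women. It is known that $f(n)\ge 2.28^n/\mathrm{poly}(n)$~\cite{IL,Thurber}. Karlin, Oveis Gharan and Weber~\cite{KOW} used the rotation poset to prove that $f(n)\le 2^{O(n)}$. Palmer and P\'alv\"olgyi~\cite{PP} lowered the base by an entropy argument, and Kawarabayashi, Wada and Yoneda~\cite{KWY} obtained $f(n)<2.999^n$; see also~\cite{Entropy}. These bounds pass to \textsc{hr} by cloning hospitals. However, cloning gives a bound exponential in the number of residents, however few hospitals there are.

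\medskip
\textbf{Our Contributions.}
We strengthen Theorem~\ref{thm:AO} by determining which posets arise from $q\ge2$ projects and, up to a factor $2^{O(q)}$, how many closed subsets they can have (Theorem~\ref{thm:main}). The posets are exactly those of width at most $h=\lfloor q/2\rfloor$. Given at most $n$ students and project capacities at most $c_1\ge\dots\ge c_q$, where $q\le n$, the maximum number of closed subsets is within a factor $450^q$ of
\begin{equation}\label{eq:Phi}
\Phi=\prod_{i=1}^{h}\min\{c_{2i},\,n/q\}.
\end{equation}
Thus only every second capacity matters. For unrestricted capacities the maximum lies between $(n/q)^h$ and $(36n/q)^h$. These estimates are uniform in all the parameters, and the case $q=n$ contains the simply exponential bound of~\cite{KOW}. To our knowledge they are new even for \textsc{hr}. For $q\ge n$ we show that the maximum is exactly $f(n)$. We do not improve the best bounds on $f(n)$ itself.

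From~\cite{KOW,KWY} we take the observations that the rotations of one agent form a chain, and that an agent can move far along this chain only if many other agents move. Our main tool is to give each element of an antichain a \emph{private cone}. Different private cones share no student and no project, and this allows us to compare the numbers of antichains of consecutive sizes. The case $q\ge n$ instead uses a splitting idea of Fleiner~\cite{Fleiner}, which Karzanov~\cite{Kar26} recently extended.

\section{Preliminaries}\label{sec:prelim}
An instance of \textsc{spa-s} consists of students, lecturers and a set $\mathcal P$ of projects, each offered by one lecturer. A student strictly ranks her acceptable projects, and a lecturer strictly ranks the students who find one of her projects acceptable. Projects and lecturers have positive integer capacities, and $c(p)$ denotes the capacity of project $p$. A \emph{matching} $M$ is a set of acceptable student--project pairs that contains each student at most once and exceeds no capacity. We write $M(s)$ for the project of student $s$. For a project or lecturer $x$, we write $M(x)$ for the set of students assigned to $x$, and $w_M(x)$ for the worst of them according to the relevant lecturer. We call $x$ \emph{full} if $|M(x)|$ equals its capacity, and \emph{undersubscribed} otherwise. In \textsc{hr}, each lecturer offers a single project and has the same capacity as that project.

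\begin{definition}[Stability]
Let $(s,p)\notin M$ be acceptable and let $l$ offer $p$. The pair \emph{blocks} $M$ if $s$ is unassigned or prefers $p$ to $M(s)$, and in addition
\begin{enumerate}[label=(\alph*)]
\item $p$ and $l$ are undersubscribed; or
\item $p$ is undersubscribed, $l$ is full, and $s\in M(l)$ or $l$ prefers $s$ to $w_M(l)$; or
\item $p$ is full and $l$ prefers $s$ to $w_M(p)$.
\end{enumerate}
The matching $M$ is \emph{stable} if no pair blocks it.
\end{definition}

\begin{definition}[Displacement \cite{AO}]
Let $M$ be stable and let $s$ be a student with $M(s)\ne M_L(s)$. Her \emph{next project} is the first project $p$ after $M(s)$ on her list such that, with $l$ the lecturer offering $p$, either
\begin{enumerate}[label=(\roman*)]
\item $p$ is full and $l$ prefers $s$ to $w_M(p)$; or
\item $p$ is undersubscribed, $l$ is full, and $l$ prefers $s$ to $w_M(l)$.
\end{enumerate}
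We say that $s$ \emph{displaces} $w_M(p)$ under rule (i), and $w_M(l)$ under rule (ii).
\end{definition}

\begin{definition}[Meta-rotation \cite{AO}]
A \emph{meta-rotation exposed in $M$} is a cyclic list $\rho$ of at least two distinct pairs of $M$, in which the student of each pair displaces the student of the following pair. \emph{Eliminating} $\rho$ moves each of these students to her next project, and the result is denoted by $M/\rho$.
\end{definition}

We say that $\rho$ \emph{contains} the students and projects of its pairs. Thus it contains the projects that its students leave. If $(s,p)\in\rho$ then $s=w_M(p)$, so the projects of $\rho$ are distinct and there are at least two of them.

For $X\subseteq\Pi$, let $\dn X$ be the set of elements that are less than or equal to some member of $X$. The set $X$ is \emph{closed} if $X=\dn X$, and \emph{convex} if it includes every element lying between two of its members. The \emph{width} of a poset is the maximum size of an antichain. Since $A\mapsto\dn A$ is a bijection from antichains to closed subsets, the number of stable matchings equals the number of antichains of $\Pi$.

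\medskip
\noindent\textbf{Example:} In Figure~\ref{fig:ex}, $M_S$ gives every student her first choice. The poset is the chain $\rho_1<\rho_2$, where $\rho_1=((s_3,p_2),(s_4,p_4))$ and $\rho_2=((s_1,p_1),(s_2,p_5))$. When $\rho_1$ is eliminated, $s_4$ enters $p_3$ and displaces $s_3$ under rule (ii). Hence $p_2$ loses a student and gains none, which cannot happen in \textsc{hr}.

\begin{figure}[ht]
\centering\small
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\hline
Students' preferences & Lecturers' preferences & Offers\\
$s_1$: $p_1\ p_5$ & $l_1$: $s_2\ s_4\ s_1\ s_3$ & $p_1,p_2,p_3$\\
$s_2$: $p_5\ p_2$ & $l_2$: $s_1\ s_2\ s_3\ s_4$ & $p_4,p_5$\\
$s_3$: $p_2\ p_4$ & Project capacities: $1$ &\\
$s_4$: $p_4\ p_3$ & Lecturer capacities: $2$ &\\
\hline
\end{tabular}
\caption{A \textsc{spa-s} instance with three stable matchings}\label{fig:ex}
\end{figure}

In Sections~\ref{sec:struct} and~\ref{sec:count} we fix an instance with at most $n$ students, where $n\ge1$, and with $q\ge2$ projects of capacities $c_1\ge\dots\ge c_q$. We write $\mathcal M$ for its set of stable matchings and put $h=\lfloor q/2\rfloor$.

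\section{Structural results involving meta-rotations}\label{sec:struct}
In this section we show that the meta-rotations containing a project form a chain (Lemma~\ref{lem:chain}), and that every step along this chain can be charged to a different student who started elsewhere (Lemma~\ref{lem:origin}).

\begin{lemma}\label{lem:chain}
\begin{enumerate}[label=(\roman*)]
\item The meta-rotations containing a given student, or a given project, form a chain. In particular, $\Pi$ has width at most $h$.
\item No pair lies in two meta-rotations. The project that a student enters when $\rho$ is eliminated does not depend on the matching in which $\rho$ is exposed.
\end{enumerate}
\end{lemma}
\begin{proof}
Incomparable meta-rotations $\rho$ and $\sigma$ are both exposed in $M_D$ for $D=\dn\{\rho,\sigma\}\setminus\{\rho,\sigma\}$. They are distinct cycles of the displacement function of $M_D$, so they share no student. They share no project either, as they would then share its worst student. Every meta-rotation contains at least two projects, and (i) follows.

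Let $\rho_1<\dots<\rho_k$ be the meta-rotations containing $s$. Every elimination is part of a sequence of eliminations from $M_S$ to $M_L$. In any such sequence, $s$ moves exactly at $\rho_1,\dots,\rho_k$, each time strictly down her list. So her pairs in these meta-rotations are distinct, and $\rho_j$ moves her to her project in $\rho_{j+1}$, or to $M_L(s)$ if $j=k$. \qed
\end{proof}

\begin{lemma}\label{lem:improve}
Let $l$ offer $p$. Once a student $s$ has left $p$ in a sequence of eliminations, $l$ prefers every student on $p$ in every later matching to $s$.
\end{lemma}
\begin{proof}
We show that every later matching $M$ satisfies one of the following:
\begin{enumerate}[label=(\Alph*)]
\item $p$ is full and $l$ prefers every student in $M(p)$ to $s$;
\item $l$ is full and prefers every student in $M(l)$ to $s$.
\end{enumerate}
An elimination replaces each student displaced from a project of $l$ by a better student on some project of $l$. Hence it preserves $|M(l)|$ and condition (B).

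Suppose that $s$ leaves $p$ when $\rho$ is eliminated from $M$. Under rule (i), $p$ is full and its only change is that its worst student $s$ is replaced by a better one, so $M/\rho$ satisfies (A). Under rule (ii), $l$ is full and $s=w_M(l)$, so $M/\rho$ satisfies (B).

It remains to consider an elimination from a matching $M$ satisfying (A). Only $w_M(p)$ can leave $p$, and any student entering $p$ displaces her. If she stays, or is displaced under rule (i), then (A) persists. If she is displaced under rule (ii), then $l$ is full and $w_M(p)=w_M(l)$, so $M$ already satisfies (B). \qed
\end{proof}

For $K\subseteq\Pi$, let $S(K)$ be the set of students contained in members of $K$, and let $m_p(K)$ be the number of members of $K$ that contain $p$. The \emph{origin} of $s\in S(K)$ is her project in the lowest member of $K$ containing her. If $K$ is convex, then $D=\dn K\setminus K$ is closed, the members of $K$ can be eliminated consecutively from $M_D$, and the origin of $s$ is $M_D(s)$.

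\begin{lemma}\label{lem:origin}
Let $K$ be convex and let $l$ offer $p$. Then at least $m_p(K)$ students of $S(K)$ have an origin that is not offered by $l$.
\end{lemma}
\begin{proof}
Eliminate $K$ from $M_D$ as above, in a fixed order. Call $(\rho,s,s')$ an \emph{event} if $\rho\in K$ and, in $\rho$, student $s$ displaces $s'$ from a project of $l$. Then $s$ enters a project of $l$, and $l$ prefers $s$ to $s'$. Every entry to a project of $l$ belongs to exactly one event, as does every departure. The entries and departures of any one student alternate, where within one meta-rotation her departure is taken to come first.

Link $(\rho,s,s')$ to the event containing the next entry of $s'$, if there is one. Each event has at most one successor and at most one predecessor. The displaced students become strictly worse for $l$ along links, so the events are partitioned into paths. A path begins with an entry that is preceded by no departure of the same student. That student has her origin outside the projects of $l$, and different paths begin with different students.

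Time does not decrease along a path, and the displaced students become worse. On the other hand, departures from $p$ occur in different meta-rotations, and by Lemma~\ref{lem:improve} the departing students become better with time. Each path therefore includes at most one departure from $p$, so there are at least $m_p(K)$ paths. \qed
\end{proof}

For $\Lambda\subseteq\mathcal P$, let $\out_\Lambda(K)$ be the number of students in $S(K)$ whose origin is outside $\Lambda$, and put
\[
W_\Lambda=\min\Big\{n,\ \sum_{p\notin\Lambda}c(p)\Big\}.
\]
Two subsets of $\Pi$ are \emph{separated} if no element of one is equal or comparable to an element of the other.

\begin{corollary}\label{cor:flow}
Let $\Lambda\subseteq\mathcal P$.
\begin{enumerate}[label=(\roman*)]
\item For every convex $K$ and every project $p$,
\[
m_p(K)\le\out_\Lambda(K)+\sum_{g\in\Lambda\setminus\{p\}}m_g(K).
\]
\item If $K_1,\dots,K_d$ are convex and pairwise separated, then no student or project occurs in two of them, and $\sum_i\out_\Lambda(K_i)\le W_\Lambda$.
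\end{enumerate}
\end{corollary}
\begin{proof}
The students given by Lemma~\ref{lem:origin} have origins other than $p$, and at most $m_g(K)$ students have origin $g$. This proves (i). The first assertion of (ii) follows from Lemma~\ref{lem:chain}(i). Consequently $\sum_i\out_\Lambda(K_i)=\out_\Lambda(K)$ for $K=\bigcup_iK_i$. The set $K$ is convex, so its origins are the projects of its students in a single matching. Thus $\out_\Lambda(K)\le W_\Lambda$. \qed
\end{proof}

\section{Counting closed subsets}\label{sec:count}
We now prove three upper bounds on $|\mathcal M|$. Lemma~\ref{lem:nq} uses the numbers of students and projects, Lemma~\ref{lem:cap} also uses the capacities, and Lemma~\ref{lem:n} uses the number of students alone.

\subsection{Private cones}
\begin{definition}[Private cones]
Let $A$ be an antichain and let $\rho\in A$. The \emph{lower private cone} $K^-_\rho$ consists of the elements $\theta\le\rho$ that lie below no other member of $A$. The \emph{upper private cone} $K^+_\rho$ consists of the elements $\theta\ge\rho$ that lie above no other member of $A$.
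\end{definition}

\begin{lemma}\label{lem:cones}
The lower private cones of $A$ are convex and pairwise separated, and so are the upper private cones. In particular, every element of $K^-_\rho$ is incomparable with every member of $A\setminus\{\rho\}$.
\end{lemma}
\begin{proof}
The set $K^-_\rho=\dn\{\rho\}\setminus\dn(A\setminus\{\rho\})$ is a difference of closed sets, and so is convex. If $\theta\in K^-_\rho$ and $\theta\le\theta'\in K^-_\sigma$ with $\sigma\ne\rho$, then $\theta\le\sigma$, a contradiction. The argument for upper cones is symmetric. The last assertion holds because $\sigma\in K^-_\sigma$. \qed
\end{proof}

\begin{lemma}\label{lem:nq}
We have $|\mathcal M|\le\binom{2n+h-1}{h}$ if $q$ is even, and $|\mathcal M|\le\sqrt q\,\binom{2n+h-1}{h}$ if $q$ is odd.
\end{lemma}
\begin{proof}
Let $a_d$ be the number of antichains of size $d$. Then $a_0=1$, and $a_d=0$ for $d>\min\{h,n/2\}$. Fix $1\le d\le\min\{h,n/2\}$. For an antichain $B$, let $r_p(B)$ be the number of meta-rotations that contain $p$ and are incomparable with all members of $B$. Consider
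\[
T=\sum_{A}\ \sum_{\rho\in A}\ \sum_{p\text{ in }\rho}\frac1{r_p(A\setminus\{\rho\})},
\]
where $A$ ranges over the antichains of size $d$. Group the terms by $B=A\setminus\{\rho\}$ and $p$. Each non-empty group sums to $1$. The group is empty whenever $p$ is contained in a member of $B$, and there are at least $2(d-1)$ such projects. Hence $T\le(q-2d+2)\,a_{d-1}$.

Now fix $A$ and $\rho\in A$, and let $\rho$ contain $p$. A meta-rotation counted by $r_p(A\setminus\{\rho\})$ is equal or comparable to $\rho$, so it lies in $K^-_\rho\cup K^+_\rho$. By Lemma~\ref{lem:chain}(ii), different meta-rotations remove different students from $p$. Since $\rho$ lies in both cones,
\[
r_p(A\setminus\{\rho\})\le u_\rho:=|S(K^-_\rho)|+|S(K^+_\rho)|-1.
\]
Lemma~\ref{lem:cones} and Corollary~\ref{cor:flow}(ii) give $\sum_{\rho\in A}u_\rho\le2n-d$. By the Cauchy--Schwarz inequality, $A$ contributes at least $\sum_\rho2/u_\rho\ge2d^2/(2n-d)$ to $T$. Therefore
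\[
a_d\le\frac{q/2-d+1}{d}\cdot\frac{2n-d}{d}\,a_{d-1},
\qquad\text{and so}\qquad
a_d\le\binom{q/2}{d}\binom{2n-1}{d}.
\]
For even $q$, we sum over $d$ using Vandermonde's identity. For odd $q$, we first note that
\[
\binom{h+1/2}{d}\Big/\binom hd\le\prod_{i=1}^h\frac{2i+1}{2i}\le\prod_{i=1}^h\sqrt{\frac{2i+1}{2i-1}}=\sqrt q,
\]
and then sum in the same way. \qed
\end{proof}

For \textsc{sm} with $n$ even, this short argument already gives $f(n)\le\binom{5n/2}{n/2}<3.5^n$.

\subsection{Unequal capacities}
A project of small capacity may lie in a long chain of meta-rotations, because students can pass through it on their way between larger projects. So we cannot simply replace $n/q$ by $c(p)$ in the preceding proof. Instead, we take the projects into account in decreasing order of capacity.

\begin{definition}[Labelled antichain]
For $\Lambda\subseteq\mathcal P$, a \emph{$\Lambda$-labelled antichain} is an antichain $A$ together with a choice, for each $\rho\in A$, of a project of $\Lambda$ contained in $\rho$, called its \emph{label}. We put $Z_\Lambda(t)=\sum_At^{|A|}$, where the sum is over all $\Lambda$-labelled antichains, including the empty one.
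\end{definition}

We write $B+(\rho,p)$ for the result of adding $\rho$ to $B$ with label $p$. Lemma~\ref{lem:scale} bounds the growth of $Z_\Lambda(t)$ with $t$, and Lemma~\ref{lem:activate} bounds its growth with $\Lambda$. Estimating such a polynomial through its logarithmic derivative is a standard device for counting independent sets; see~\cite{DJPR}.

\begin{lemma}\label{lem:scale}
For all $\Lambda\subseteq\mathcal P$ and $t>0$, we have $Z_\Lambda(2t)\le2^{\lfloor|\Lambda|/2\rfloor}\,e^{W_\Lambda t}\,Z_\Lambda(t)$.
\end{lemma}
\begin{proof}
Put $\nu=\lfloor|\Lambda|/2\rfloor$, and let $z_d$ be the number of $\Lambda$-labelled antichains of size $d$. Call a member of a labelled antichain \emph{solitary} if its label is the only project of $\Lambda$ that occurs in its lower private cone. Lower private cones share no project, so at most $\nu$ members are not solitary.

Fix a labelled antichain $B$. For $p\in\Lambda$, let $R_p$ be the set of those $\rho\notin B$ for which $B+(\rho,p)$ is a labelled antichain in which $\rho$ is solitary. We claim that $\sum_p|R_p|\le W_\Lambda$.

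Each non-empty $R_p$ is a chain, with least element $\alpha_p$ and greatest element $\beta_p$, say. Let $K_p=\{\theta:\alpha_p\le\theta\le\beta_p\}$. This set is convex. Since $\alpha_p\notin\dn B$, it lies in $\dn\{\beta_p\}\setminus\dn B$, which is the lower private cone of $\beta_p$ in $B+(\beta_p,p)$. Hence $p$ is the only project of $\Lambda$ occurring in $K_p$, and Corollary~\ref{cor:flow}(i) gives
\[
|R_p|\le m_p(K_p)\le\out_\Lambda(K_p).
\]
Suppose that $\theta\le\theta'$ for some $\theta\in K_p$ and $\theta'\in K_g$ with $g\ne p$. Then $\alpha_p\in\dn\{\beta_g\}\setminus\dn B$. As $\alpha_p$ contains $p$, this contradicts the fact that $\beta_g$ is solitary. So the sets $K_p$ are pairwise separated, and the claim follows from Corollary~\ref{cor:flow}(ii).

Counting labelled antichains with a distinguished solitary member now gives $(d-\nu)z_d\le W_\Lambda z_{d-1}$ for all $d\ge1$. It follows that
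\[
\frac{Z_\Lambda'(x)}{Z_\Lambda(x)}\le\frac\nu x+W_\Lambda\qquad(x>0).
\]
Integrating from $t$ to $2t$ proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:activate}
Let $\Lambda\subseteq\Gamma\subseteq\mathcal P$, let $\kappa=|\Gamma\setminus\Lambda|$ and let $t>0$. Then $Z_\Gamma(t)\le e^{4\kappa}\,4^{W_\Lambda t}\,Z_\Lambda(t)$.
\end{lemma}
\begin{proof}
Call the labels in $\Gamma\setminus\Lambda$ \emph{new}. Give a $\Gamma$-labelled antichain $A$ the weight $t^{|A|}$. Let $\mathcal B_k$ be the set of those with exactly $k$ new labels, and let $b_k$ be their total weight. Thus $b_0=Z_\Lambda(t)$ and $\sum_kb_k=Z_\Gamma(t)$.

Fix $k\ge1$ and put $L=\lfloor2W_\Lambda/k\rfloor$. A member $\rho$ of $A\in\mathcal B_k$ is \emph{light} if its label is new and $\out_\Lambda(K^-_\rho)\le L$. By Corollary~\ref{cor:flow}(ii), each $A\in\mathcal B_k$ has at least $k/2$ light members. We fix a new label $p$, and bound the total weight of those $A\in\mathcal B_k$ that have a light member labelled $p$.

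For $B\in\mathcal B_{k-1}$, let $\rho_1<\rho_2<\cdots$ be the meta-rotations $\rho\notin B$ such that $B+(\rho,p)\in\mathcal B_k$ and $\rho$ is light in it. Summed over all $B$, the antichains $B+(\rho_j,p)$ with $j\le L$ have weight at most $Lt\,b_{k-1}$.

Now let $j>L$. The cone $K_j=\dn\{\rho_j\}\setminus\dn B$ includes $\rho_1,\dots,\rho_j$, so $m_p(K_j)\ge j$. By Corollary~\ref{cor:flow}(i), there are at least $j-L$ pairs $(\theta,g)$ such that $\theta\in K_j$, $g\in\Lambda$, and $\theta$ contains $g$. Taking $j=L+1,L+2,\dots$ in turn, we can therefore choose such a pair $(\theta_j,g_j)$ that differs from all the earlier choices for $B$. By Lemma~\ref{lem:cones}, $B+(\theta_j,g_j)$ is a labelled antichain. It belongs to $\mathcal B_{k-1}$ and has the same weight as $B+(\rho_j,p)$.

We claim that the map $(B,\rho_j)\mapsto B+(\theta_j,g_j)$ is injective. Suppose that $(B,\rho)$ and $(B',\rho')$ have the same image, obtained by adding $\theta$ and $\theta'$ respectively. Both $\rho$ and $\rho'$ contain $p$, so we may assume that $\rho\le\rho'$. If $\theta\ne\theta'$, then $\theta\in B'$ and $\theta\le\rho\le\rho'$, although $\rho'$ is incomparable with all members of $B'$. Hence $\theta=\theta'$ and $B=B'$. The pairs chosen for $B$ are distinct, so $\rho=\rho'$, as claimed. The antichains with $j>L$ thus have total weight at most $b_{k-1}$.

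Summing over the $\kappa$ new labels gives $\frac k2b_k\le\kappa(1+Lt)\,b_{k-1}$. With $y=2W_\Lambda t$, we obtain
\[
b_k\le\frac{2\kappa}{k}\Big(1+\frac yk\Big)b_{k-1},
\qquad\text{and so}\qquad
b_k\le\frac{(2\kappa)^k}{k!}\binom{y+k}{k}b_0.
\]
The numbers $\binom{y+i}{i}$ are non-decreasing in $i$, and $\sum_{i\ge0}\binom{y+i}{i}2^{-i}=2^{y+1}$. Keeping only the terms with $i\ge k$ shows that $\binom{y+k}{k}\le2^{y+k}$. Therefore $\sum_kb_k\le2^ye^{4\kappa}b_0$. \qed
\end{proof}

\begin{lemma}\label{lem:cap}
If $q\le n$, then $|\mathcal M|\le450^q\,\Phi$, where $\Phi$ is given by \eqref{eq:Phi}.
\end{lemma}
\begin{proof}
Let $J=\lfloor\log_2(n/q)\rfloor$. Put $\Lambda_j=\{p:c(p)\ge2^j\}$ for $0\le j\le J$, and $\Lambda_{J+1}=\emptyset$. Write $t_j=2^{-j-4}$, $W_j=W_{\Lambda_j}$ and $Y_j=Z_{\Lambda_j}(t_j)$. Then $Y_{J+1}=1$. Since $\Lambda_0=\mathcal P$, every antichain has a $\Lambda_0$-labelling, and so $Y_0\ge16^{-h}|\mathcal M|\ge4^{-q}|\mathcal M|$.

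For $1\le j\le J+1$, apply Lemma~\ref{lem:scale} at $t_j$ and then Lemma~\ref{lem:activate} at $t_{j-1}=2t_j$. This gives
\begin{equation}\label{eq:step}
Y_{j-1}\le2^{\lfloor|\Lambda_j|/2\rfloor}\;e^{4|\Lambda_{j-1}\setminus\Lambda_j|}\;(16e)^{W_jt_j}\;Y_j.
\end{equation}
We estimate the product over $j$ of each of the three factors. For $j\le J$, the number $\lfloor|\Lambda_j|/2\rfloor$ counts the indices $i$ with $c_{2i}\ge2^j$. Hence
\[
\sum_{j=1}^{J+1}\lfloor|\Lambda_j|/2\rfloor=\sum_{i=1}^h\min\{\lfloor\log_2c_{2i}\rfloor,J\}\le\log_2\Phi.
\]
The second factors multiply to $e^{4q}$. For the third, $W_{J+1}\le n<2^{J+1}q$, and so
\[
\sum_{j=1}^{J+1}W_j2^{-j}\le q+\sum_{p\in\mathcal P}\ \sum_{j:\,2^j>c(p)}c(p)2^{-j}\le3q.
\]
Multiplying the inequalities \eqref{eq:step} yields $|\mathcal M|\le\big(4e^4(16e)^{3/16}\big)^q\,\Phi\le450^q\,\Phi$. \qed
\end{proof}

\subsection{Instances with many projects}
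When $q>n$, we split each lecturer into seats. This is the detachment idea of Fleiner~\cite{Fleiner} and Karzanov~\cite{Kar26}, which in general produces a marriage instance on a multigraph. A student in \textsc{spa-s} can return to a lecturer on another project, so the point to check is that she never returns to a seat.

\begin{lemma}\label{lem:n}
We have $|\mathcal M|\le f(n)$.
\end{lemma}
\begin{proof}
Give the $r\le n$ pairs of $M_S$ distinct \emph{seats}, and eliminate all the meta-rotations in some order. Whenever $s$ displaces $s'$, give the pair that $s$ enters the seat of the pair that $s'$ leaves. By Lemma~\ref{lem:chain}(ii), these two pairs depend only on $s$ and the meta-rotation. Every pair occurring in a stable matching thus receives exactly one seat, and by induction on $|D|$, each $M_D$ has exactly one pair in each seat. The pairs of a seat all belong to one lecturer, and their students become strictly better for her over time. Hence a student and a seat have at most one pair in common.

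Form an \textsc{sm} instance on the $r$ assigned students and the $r$ seats. A student first lists the seats of her pairs, in her order of the corresponding projects. A seat first lists the students of its pairs, in its lecturer's order. All remaining partners are appended arbitrarily. Distinct matchings $M_D$ give distinct perfect matchings of this instance. If $s$ prefers a seat to the one she has in $M_D$, then she left that seat during the elimination of $D$, so it now holds a better student. These perfect matchings are therefore stable, and $|\mathcal M|\le f(r)$. Finally, $f(r)\le f(n)$, since we may add couples who rank each other first. \qed
\end{proof}

\section{Extremal meta-rotation posets}
In this section we show that every poset allowed by Lemma~\ref{lem:chain} occurs, and then prove the main theorem. The construction follows the idea of Irving and Leather~\cite{IL} of encoding precedence in the preference lists, but here a whole chain uses only two projects.

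\begin{lemma}\label{lem:realise}
Let a finite poset $Q$ be partitioned into non-empty chains $C_1,\dots,C_k$. Then $Q$ is isomorphic to the meta-rotation poset of an \textsc{hr} instance with $2|Q|$ students and, for each $i$, two projects of capacity $|C_i|$.
\end{lemma}
\begin{proof}
Create projects $p_i,p_i'$ for each chain $C_i$, and students $s_y,s_y'$ for each $y\in Q$. Let $y\in C_i$. For each $j\ne i$ such that $C_j$ has an element below $y$, call $p_j$ a \emph{guard} of $y$, and let $y_j$ be the greatest such element. The students' lists are
\[
s_y:\ p_i,\ \text{the guards of $y$ in any order},\ p_i';
\qquad\qquad s_y':\ p_i',\ p_i.
\]
The lecturer of $p_j'$ ranks the students $s_x$ with $x\in C_j$ first, followed by the students $s_x'$ in decreasing order of $x\in C_j$. The lecturer of $p_j$ ranks the students $s_x'$ with $x\in C_j$ first, followed by the students $s_x$ in decreasing order of $x\in C_j$. Immediately ahead of each $s_x$, she inserts the students $s_y$ for which $p_j$ is a guard of $y$ and $y_j=x$. Unspecified orders are arbitrary.

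For a closed subset $D$ of $Q$, let $N_D$ give $s_y$ and $s_y'$ their last choices if $y\in D$, and their first choices otherwise. Every project is full in $N_D$. Clearly $N_\emptyset=M_S$. The matching $N_Q$ gives every project its best students, so it is stable and equals $M_L$.

Suppose that $N_D$ is stable, and let $y\in C_i\setminus D$. Let $z\le y$ be the least element of $C_i\setminus D$. Then $s_y'$ displaces $s_z$. A guard $p_j$ of $y$ holds a student worse than $s_y$ exactly when $y_j\notin D$. If there is such a guard, then $s_y$ displaces some $s_x$ with $x<y$. Otherwise, $s_y$ displaces $s_z'$.

The index of the student therefore never increases under displacement, and so it is constant on a cycle. It follows that the exposed meta-rotations are exactly the lists $\rho_y=((s_y,p_i),(s_y',p_i'))$ with $y$ minimal in $Q\setminus D$, and that $N_D/\rho_y=N_{D\cup\{y\}}$. By Theorem~\ref{thm:AO} and induction, the closed subsets of $\Pi$ are exactly the sets $\{\rho_y:y\in D\}$ with $D$ closed in $Q$. Hence $y\mapsto\rho_y$ is an isomorphism. \qed
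\end{proof}

Let $F(n,q)$ be the maximum number of stable matchings in a \textsc{spa-s} instance with at most $n$ students and with $q$ projects. Let $F(n;c_1,\dots,c_q)$ be the same maximum when the $j$th project has capacity at most $c_j$ for each $j$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $q\ge2$ and $c_1\ge\dots\ge c_q\ge1$ be integers, and let $h=\lfloor q/2\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item A finite poset is isomorphic to the meta-rotation poset of some \textsc{spa-s} instance with $q$ projects if and only if its width is at most $h$.
\item If $q\le n$, then
\[
\prod_{i=1}^h\min\Big\{c_{2i},\frac nq\Big\}\ \le\ F(n;c_1,\dots,c_q)\ \le\ 450^q\prod_{i=1}^h\min\Big\{c_{2i},\frac nq\Big\},
\]
and $(n/q)^h\le F(n,q)\le(36n/q)^h$.
\item If $q\ge n$, then $F(n;c_1,\dots,c_q)=F(n,q)=f(n)$.
\end{enumerate}
All three statements remain true when only \textsc{hr} instances are allowed.
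\end{theorem}
\begin{proof}
In each construction below, we bring the number of projects up to $q$ by adding projects of capacity $1$ that nobody ranks.

(i) Necessity is Lemma~\ref{lem:chain}(i). Conversely, by Dilworth's theorem~\cite{Dilworth}, a poset of width at most $h$ can be partitioned into at most $h$ chains, and Lemma~\ref{lem:realise} applies.

(ii) Apply Lemma~\ref{lem:realise} to a disjoint union of $h$ chains, of which the $i$th has $k_i=\min\{c_{2i},\lfloor n/q\rfloor\}$ elements. The instance has $2\sum_ik_i\le n$ students, and it respects the capacity bounds because $k_i\le c_{2i}\le c_{2i-1}$. It has $\prod_i(k_i+1)\ge\Phi$ stable matchings. Taking every $c_j=n$ gives $F(n,q)\ge(n/q)^h$.

The first upper bound is Lemma~\ref{lem:cap}, since lowering capacities does not increase $\Phi$. For the second, we use Lemma~\ref{lem:nq} together with $q/3\le h\le n/2$ and $q\le2h+1\le3^h$:
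\[
F(n,q)\le\sqrt q\,\Big(\frac{e(2n+h)}{h}\Big)^h\le\Big(\frac{15\sqrt3\,e}{2}\cdot\frac nq\Big)^h\le\Big(\frac{36n}{q}\Big)^h.
\]

(iii) The upper bound is Lemma~\ref{lem:n}. For the lower bound, an \textsc{sm} instance with $n$ men and $n$ women is an \textsc{hr} instance with $n$ students and $n$ projects of capacity $1$.

All the constructions are \textsc{hr} instances, which gives the last assertion. \qed
\end{proof}

\section{Conclusion}
We have characterised the meta-rotation posets that arise from a given number of projects, and estimated how many closed subsets they can have for every number of students and every vector of project capacities. When $q\le n$, independent exchanges between pairs of projects are extremal up to a factor $450^q$. When $q\ge n$, the extremal problem for \textsc{spa-s} coincides with Knuth's problem for \textsc{sm}, so every bound on $f(n)$ applies without loss. In particular, by~\cite{KWY}, an instance with $n$ students has fewer than $2.999^n$ stable matchings, however many projects it has.

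Two questions remain. First, we have not optimised the constants $36$ and $450$, and determining the exact exponential factors would include determining the growth rate of $f(n)$. Second, our maximum ranges over all lecturer capacities and all ways of distributing the projects among lecturers. Lemma~\ref{lem:origin} shows that every meta-rotation involves at least two lecturers. It would be interesting to know whether, when the lecturers and their capacities are also prescribed, exchanges between pairs of projects of different lecturers remain extremal up to a factor $2^{O(q)}$.

\end{document}
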